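\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\HH}{\mathcal{H}}

\title{\bf Bag Consistency under Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A collection of bags (multisets) is globally consistent if its members are marginals of a single bag. Atserias and Kolaitis proved that testing this over a fixed schema takes polynomial time if the schema is acyclic, and is NP-complete otherwise. We ask what happens when some of the bags may lack tuples and others may contain spurious ones. Each bag is then declared to be the exact marginal, a lower bound on it, or an upper bound on it. We assume that the cardinality of the global bag is given, which is automatic if one of the bags is exact. Under this assumption, we classify all schemas with all declarations. We introduce a condition called stable acyclicity and show that it holds if and only if every instance with a rational witness has an integral one. Over stably acyclic schemas, consistency can be decided and a witness constructed in polynomial time, even if the schema is part of the input. Over every other fixed schema, the problem is NP-complete. When the bags are all exact, all lower bounds, or all upper bounds, the condition becomes acyclicity, $\beta$-acyclicity, or the consecutive-ones property, respectively. This yields dichotomies for restoring consistency with the fewest insertions and with the fewest deletions. It also yields a characterization of $\beta$-acyclicity in terms of perfect graphs.
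\end{abstract}

\section{Introduction}

Whether several tables can be projections of one table is among the oldest questions of database theory. Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY} proved that comparing the tables two at a time settles the question exactly when the schema is an acyclic hypergraph. Atserias and Kolaitis~\cite{AK} proved the same for bags, where projection adds up multiplicities. They also found that, for bags, acyclicity is a boundary of tractability: global consistency is NP-complete over every fixed cyclic schema.

These results treat every given bag as correct. A source that has lost records, however, only gives a lower bound on the true marginal, and a source that has kept obsolete records only gives an upper bound. Bounds also appear when a collection fails the consistency test and we wish to repair it. If the repair may only insert tuples, then the given bags are lower bounds. If it may only delete tuples, then they are upper bounds.

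This leads to the question studied here. Suppose that each hyperedge of a schema is labelled \emph{exact}, \emph{lower}, or \emph{upper}. For which labelled schemas can we efficiently decide whether some bag of a given cardinality meets all the constraints?

Acyclicity is not the answer, and lower and upper bounds do not behave alike. The acyclic schema $\{ABC,AB,BC,AC\}$ is hard under lower bounds. The schema $\{ABC,AD,BE,CF\}$ is easy under lower bounds, but it is hard as soon as the bag over $ABC$ is an upper bound. In general, the answer depends on where the three labels lie relative to one another.

Our first result identifies the relevant structure. We call a labelled schema \emph{stably acyclic} if every subfamily that contains the exact hyperedges has a join tree whose separations cannot be bypassed through upper hyperedges. We show that this is equivalent to the absence of a certain obstruction, to the success of a simplification procedure, and to the property that rational witnesses can always be replaced by integral ones. One step of the procedure replaces a lower bound by lower bounds on smaller sets of attributes. Its correctness follows from two applications of the local-to-global theorem of~\cite{AK}, one of them to the slack in the bounds.

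Our second result is a dichotomy. Stable acyclicity can be recognized in polynomial time, and one polynomial-time algorithm decides consistency and constructs witnesses over all stably acyclic schemas. For every other fixed labelled schema, consistency with a given cardinality is NP-complete. The dichotomy of~\cite{AK} is the case in which all labels are exact.

We then turn to repairs. Optimal repairs by insertions can be found in polynomial time over $\beta$-acyclic schemas, and optimal repairs by deletions over linear schemas, that is, those with the consecutive-ones property. Each problem is NP-hard over every other fixed schema. For insertions there is also a local-to-global theorem. Tuples that pairwise contradict each other must come from different rows of the global bag, and this bound on the number of rows is always attained if and only if the schema is $\beta$-acyclic.

\paragraph{Related Work}
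The structural results of~\cite{AK} have been extended to relations over monoids~\cite{AKmon} and to $\beta$- and $\gamma$-acyclicity~\cite{AKgam}. In those papers all marginals are exact. Our three labels are the bag versions of the exact, sound, and complete sources of data integration; see~\cite{GM}. A dichotomy for optimal repairs under functional dependencies is proved in~\cite{LKR}.

Several special cases are known from the study of statistical tables. Irving and Jerrum~\cite{IJ} proved hardness for the exact triangle. Three exact one-way marginals with upper bounds on the entries generalize three-dimensional matching, and were studied by De Loera and Onn~\cite{DO}. Afraimovich~\cite{Afr} studied when multi-index transportation problems with two-sided bounds reduce to network flows.

The closest work to the case with only upper bounds concerns \emph{resilience}, the least number of tuples whose deletion makes a join empty. Its linear relaxation is dual to that of our deletion problem. Meliou et al.~\cite{MGMS} introduced the flow network for linear queries, and Freire et al.~\cite{FGIM} proved hardness from configurations called triads. Makhija and Gatterbauer~\cite{MG} showed that, under bag semantics, linearity is the boundary of tractability for the resilience of self-join-free queries. Our Lemma~\ref{lem:flow} uses that network, and our Lemma~\ref{lem:encode} generalizes the encoding used for triads. Thus the case with only upper bounds is close to known results. To our knowledge, the classification for lower bounds and for mixed labels has not been considered before.

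\section{Preliminaries}

All attributes range over a countably infinite domain. A \emph{bag} over a finite set $X$ of attributes is a function $R$ from $X$-tuples to non-negative integers whose support $\supp(R)$ is finite. A \emph{rational bag} may take non-negative rational values. For $Z\subseteq X$, the \emph{marginal} $R[Z]$ is given by
\[
R[Z](z)=\sum_{r:\,r[Z]=z}R(r).
\]
The marginal $R[\emptyset]$ is a single number, the \emph{cardinality} of $R$. Sums, differences, maxima, and inequalities of bags are pointwise.

A \emph{hypergraph} is a finite non-empty indexed family of finite sets of attributes, called \emph{hyperedges}. Empty and repeated hyperedges are allowed. We write $V$ for the union of the hyperedges. Two sets \emph{meet} if they intersect. A non-empty set $C$ of attributes is \emph{connected in} a family $G$ of hyperedges if the following graph on $C$ is connected: two attributes are adjacent when some member of $G$ contains both.

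A collection $(R_X)$ with one bag for each hyperedge is \emph{pairwise consistent} if $R_X[X\cap Y]=R_Y[X\cap Y]$ for all $X$ and $Y$. It is \emph{globally consistent} if some bag $T$ over $V$ satisfies $T[X]=R_X$ for all $X$.

\paragraph{Acyclic Hypergraphs}
A \emph{join tree} is a tree on the hyperedges in which the hyperedges containing any given attribute form a subtree. A hypergraph is \emph{acyclic} if it has a join tree. It is \emph{$\beta$-acyclic} if all its non-empty subfamilies are acyclic~\cite{Fag}. Acyclicity is preserved by restricting all hyperedges to a set of attributes, and by adding or removing a hyperedge that is contained in another. Let $H_k$ be the hypergraph of all $(k-1)$-element subsets of $[k]=\{1,\ldots,k\}$.

\begin{theorem}[\cite{BFMY,BB}; see Theorem 1 and Lemma 3 in \cite{AK}]\label{thm:acyclic}
Let $H$ be a hypergraph.
\begin{enumerate}\itemsep=0pt
\item If $H$ is acyclic, then it has a \emph{running intersection order} $X_1,\ldots,X_m$: for $j\geq2$, the set $X_j\cap(X_1\cup\cdots\cup X_{j-1})$ is contained in some $X_i$ with $i<j$.
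\item If $H$ is acyclic, then it is \emph{conformal}: if every two elements of a set $W\subseteq V$ lie in a common hyperedge, then $W$ is contained in a hyperedge.
\item If $H$ is not acyclic, then for some $W\subseteq V$ the maximal sets of the form $X\cap W$, with $X\in H$, form either a copy of $H_k$ with $k\geq3$ or a graph cycle of length at least four on $W$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Theorems 2 and 4 in \cite{AK}]\label{thm:AK}
Every pairwise consistent collection of bags over an acyclic hypergraph is globally consistent. For every $k\geq3$, global consistency of bags over $H_k$ is NP-complete.
\end{theorem}

By clearing denominators, the first statement also holds for rational bags.

\paragraph{Linear Hypergraphs}
A hypergraph is \emph{linear} if its hyperedges can be listed so that those containing any given attribute are consecutive. Such a listing is a join tree that is a path, and one can be found in polynomial time if it exists~\cite{BL}. Three hyperedges form an \emph{asteroidal triple} if every two of them are met by a connected set that does not meet the third.

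\begin{theorem}[Tucker \cite{Tuc}]\label{thm:tucker}
A hypergraph is linear if and only if it has no asteroidal triple.
\end{theorem}

\section{Consistency over Linear Schemas}

A \emph{typed schema} $\HH$ is a hypergraph in which every hyperedge is labelled exact, lower, or upper, and \emph{at least one hyperedge is exact}. An exact empty hyperedge does nothing more than prescribe a cardinality. Hence the last requirement says precisely that the cardinality of the global bag is given. A two-sided bound is expressed by listing the same set twice.

An \emph{instance} over $\HH$ consists of a bag $R_X$ for each hyperedge $X$, with multiplicities written in binary. A \emph{solution} is a pairwise consistent collection $(T_X)$ such that
\[
T_X=R_X\ \text{ for exact }X,\qquad
T_X\geq R_X\ \text{ for lower }X,\qquad
T_X\leq R_X\ \text{ for upper }X.
\]
A \emph{witness} is a bag $T$ over $V$ whose marginals $T[X]$ form a solution. The instance is \emph{consistent} if it has a witness. Rational solutions and rational witnesses are defined in the same way; the bags $R_X$ are always integral. If $\HH$ is acyclic, then by Theorem~\ref{thm:AK} every solution comes from a witness.

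We say that $\HH$ has the \emph{integrality property} if every instance with a rational witness is consistent. We say that $\HH$ is \emph{covered} if every lower hyperedge is contained in an exact or an upper one.

\begin{lemma}\label{lem:flow}
Every linear and covered typed schema has the integrality property. Given such a schema and an instance, one can find a solution, or determine that there is none, in polynomial time.
\end{lemma}

\begin{proof}
If $X$ is exact or upper, let its \emph{candidates} be the tuples in $\supp(R_X)$. If $X$ is lower, fix an exact or upper $Y\supseteq X$, and let the candidates be the tuples in $\supp(R_X)\cup\supp(R_Y[X])$. Every rational solution is supported on candidates.

Let $X_1,\ldots,X_m$ be a linear listing. Put $Z_0=Z_m=\emptyset$ and $Z_j=X_j\cap X_{j+1}$ for $0<j<m$. For each candidate $r$ of $X_j$, create an arc from the node $(j-1,r[Z_{j-1}])$ to the node $(j,r[Z_j])$. Require the flow on this arc to be equal to, at least, or at most $R_{X_j}(r)$, according to the label of $X_j$. The source is the node of layer $0$ and the sink is the node of layer $m$.

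Write $T_{X_j}(r)$ for the flow on this arc. Conservation in layer $j$ says that $T_{X_j}[Z_j]=T_{X_{j+1}}[Z_j]$. For $i<l$, the set $X_i\cap X_l$ is contained in each of $Z_i,\ldots,Z_{l-1}$. Hence these equations are equivalent to pairwise consistency, and the feasible rational flows are the rational solutions. The bounds are integers, so if there is a feasible flow, then there is an integral one, and it can be found in polynomial time~\cite{Sch}.
\end{proof}

\section{Consistency over Arbitrary Schemas}

We now characterize the typed schemas with the integrality property. This requires three notions. Throughout, $U$ denotes the family of upper hyperedges.

\paragraph{Stable Acyclicity}
Let $F$ be a subfamily of $\HH$. A \emph{separating tree} for $F$ is a tree on $F$ such that, for every set $C$ connected in $F\cup U$, the members of $F$ that meet $C$ form a (possibly empty) subtree. We call $\HH$ \emph{stably acyclic} if every subfamily that contains all exact hyperedges has a separating tree.

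Single attributes are connected sets, so a separating tree is a join tree. The definition reflects what an instance can do. It can force equality on any family $F$ that contains the exact hyperedges, by giving their bags the right cardinality. It can make the other lower bounds vacuous, and it can use the other upper bounds to copy values from one attribute to another.

\paragraph{Obstructions}
Let $C_1,\ldots,C_k$ be subsets of $V$, not necessarily disjoint, where $k\geq3$. For a set $X$ of attributes, put $I(X)=\{i:X\cap C_i\neq\emptyset\}$, and call $X$ \emph{full} if $I(X)=[k]$. The sets $C_1,\ldots,C_k$ form an \emph{obstruction} if the following hold:
\begin{enumerate}\itemsep=0pt
\item[(O1)] for each $i$, some hyperedge $X$ has $I(X)=[k]\setminus\{i\}$;
\item[(O2)] no exact hyperedge is full;
\item[(O3)] each $C_i$ is connected in the family of hyperedges that are upper or not full.
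\end{enumerate}

\paragraph{Simplification}
The following rules act on a typed schema and on its instances. Whether a rule applies depends only on the schema.
\begin{itemize}
\item \emph{Merge.} Replace two lower hyperedges with the same attributes by one. Its bag is the maximum of the two bags.
\item \emph{Push.} Let $X$ be a lower hyperedge contained in no other hyperedge, and suppose that $\HH$ and $\HH\setminus\{X\}$ are both acyclic. Let $Z_1,\ldots,Z_p$ be the distinct maximal sets of the form $X\cap Y$, where $Y$ is another hyperedge. Replace $X$ by lower hyperedges $Z_1,\ldots,Z_p$, with bags $R_X[Z_1],\ldots,R_X[Z_p]$.
\item \emph{Absorb.} Let $X$ be contained in another hyperedge $S$ that is exact. Delete $X$, and reject the instance if $R_S[X]$ violates the constraint on $X$.
\item \emph{Split.} Let $S$ be an exact hyperedge that contains no other hyperedge, and suppose that $V\setminus S$ has at least two connected components in $\HH$. Replace $\HH$ by one schema $\HH_K$ for each component $K$. It consists of $S$ and the hyperedges that meet $K$, with their labels and bags.
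\end{itemize}
The \emph{simplification procedure} has two phases. The first applies Merge and Push until neither applies. The second applies Absorb and Split until neither applies to any of the schemas produced. A run \emph{succeeds} if all its final schemas are linear and covered.

\begin{theorem}\label{thm:structure}
For a typed schema $\HH$, the following are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(a)] $\HH$ is stably acyclic.
\item[(b)] $\HH$ has no obstruction.
\item[(c)] Every run of the simplification procedure on $\HH$ succeeds.
\item[(d)] Some run of the simplification procedure on $\HH$ succeeds.
\item[(e)] $\HH$ has the integrality property.
\end{enumerate}
\end{theorem}

Two examples will illustrate the theorem.

\begin{example}\label{ex:pure}
If $U$ is empty, then every join tree for $F$ is a separating tree. Hence a schema whose hyperedges are all exact is stably acyclic if and only if it is acyclic.

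For a hypergraph $H$, let $H^{\geq}$ and $H^{\leq}$ be obtained by labelling all hyperedges lower or all upper, respectively, and adding an exact empty hyperedge. By the preceding remark, $H^{\geq}$ is stably acyclic if and only if $H$ is $\beta$-acyclic.

The schema $H^{\leq}$ is stably acyclic if and only if $H$ is linear. Indeed, in a linear listing a connected set meets consecutive hyperedges. Restricting the listing to $F$, with the empty hyperedge placed first, therefore gives a separating tree. Conversely, the three connected sets of an asteroidal triple form an obstruction.
\end{example}

\begin{example}
Consider $\{ABC,AD,BE,CF\}$ together with an exact empty hyperedge. If $ABC$ is upper, then $\{B,C\}$, $\{A,C\}$, $\{A,B\}$ form an obstruction, whatever the other labels are. If $ABC$ is lower or exact, then the schema is stably acyclic: use a star centered at $ABC$ for the subfamilies that contain it, and any tree for the others.

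Next let $AB$, $AC$, $AD$ be upper, let $B$, $C$, $D$ be lower, and again add an exact empty hyperedge. Then $\{A,C,D\}$, $\{A,B,D\}$, $\{A,B,C\}$ form an obstruction. If $AB$ is made exact, then Absorb and Split leave the linear schemas $\{AB,AC,C\}$ and $\{AB,AD,D\}$, so the procedure succeeds.
\end{example}

The proof of Theorem~\ref{thm:structure} uses five lemmas. The first relates separating trees to obstructions.

\begin{lemma}\label{lem:obstruction}
A typed schema is stably acyclic if and only if it has no obstruction.
\end{lemma}

\begin{proof}
Let $C_1,\ldots,C_k$ be an obstruction, and let $F$ consist of the hyperedges that are not full. By (O2), $F$ contains the exact hyperedges. Suppose that $F$ has a separating tree. By (O3), the members of $F$ meeting $C_i$ form a subtree for each $i$. By (O1) and $k\geq3$, these subtrees intersect pairwise. By the Helly property of subtrees, they have a common node. This node is a full member of $F$, a contradiction.

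Conversely, suppose that $F$ contains the exact hyperedges and has no separating tree. For $X\in F$, put
\[
X^*=\{C: C\text{ is connected in }F\cup U\text{ and meets }X\}.
\]
A join tree for the hypergraph $(X^*)_{X\in F}$ is the same as a separating tree for $F$. This hypergraph is therefore not acyclic. Let $W$ be the set given by Theorem~\ref{thm:acyclic}(3).

If $W$ carries a copy of $H_k$, let $C_1,\ldots,C_k$ be its elements. If it carries a cycle $D_1,\ldots,D_n$, let $k=3$ and
\[
C_1=D_1,\qquad C_2=D_2,\qquad C_3=D_3\cup\cdots\cup D_n.
\]
The set $C_3$ is connected in $F\cup U$, because consecutive sets $D_j$ meet a common member of $F$. In both cases (O1) holds; for the cycle, use the members of $F$ that give the pairs $\{D_2,D_3\}$, $\{D_n,D_1\}$, and $\{D_1,D_2\}$. In both cases no member of $F$ is full, which gives (O2) and (O3).
\end{proof}

The next three lemmas concern the simplification procedure.

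\begin{lemma}\label{lem:sound}
Suppose that one of the four rules is applied to an instance. The instance has a witness if and only if it is not rejected and all the resulting instances have witnesses. The same holds for rational witnesses.
\end{lemma}

\begin{proof}
This is immediate for Merge and Absorb. For Push and Split, the marginals of a witness are witnesses for the new instances, so only the converse needs proof. The arguments below apply equally to integral and to rational bags.

For Split, let $T_K$ be a witness over $K\cup S$ for each component $K$. Any two of the sets $K\cup S$ intersect in $S$, so these sets form an acyclic hypergraph. All the bags $T_K$ have marginal $R_S$ on $S$. By Theorem~\ref{thm:AK}, they are marginals of one bag. This bag is a witness, since every hyperedge belongs to some $\HH_K$.

For Push, let $(T_Y)$ be a solution of the new instance. The differences
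\[
T_{Z_j}-R_X[Z_j]\qquad(j=1,\ldots,p)
\]
are non-negative. They are pairwise consistent, being the differences of two pairwise consistent collections. The hypergraph $Z_1,\ldots,Z_p$ is acyclic, because it consists of the maximal sets in the restriction of $\HH\setminus\{X\}$ to $X$. By Theorem~\ref{thm:AK}, the differences are marginals of a bag $B$ over $X$; attributes of $X$ that lie in no $Z_j$ receive a fixed value. Put
\begin{equation}\label{eq:lift}
T_X=R_X+B.
\end{equation}
Then $T_X\geq R_X$, and $T_X[Z_j]=T_{Z_j}$ for all $j$. For every other hyperedge $Y$ of $\HH$, the set $X\cap Y$ lies in some $Z_j$, so $T_X[X\cap Y]=T_Y[X\cap Y]$. We have obtained a solution over $\HH$. As $\HH$ is acyclic, a second application of Theorem~\ref{thm:AK} gives a witness.
\end{proof}

\begin{lemma}\label{lem:preserve}
If $\HH$ has no obstruction, then neither does any schema obtained from it by one of the four rules.
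\end{lemma}

\begin{proof}
We show that an obstruction $C_1,\ldots,C_k$ of a new schema is also an obstruction of $\HH$.

For Merge, Absorb, and Split, the new schema is a subfamily of $\HH$, so only (O2) needs checking. Merge removes no exact hyperedge. For Absorb and Split, each omitted hyperedge meets $C_1\cup\cdots\cup C_k$ only inside $S$. Since $S$ is exact in the new schema, it is not full, and hence no omitted hyperedge is full.

Push leaves the exact hyperedges unchanged, so we check (O1) and (O3). Fix a join tree of $\HH$. If $Y\neq X$ and $Y'$ is the neighbor of $X$ on the path to $Y$, then $X\cap Y\subseteq X\cap Y'$. By maximality, each $Z_j$ therefore equals $X\cap Y_j$ for some neighbor $Y_j$ of $X$. Removing the tree edge between $X$ and $Y_j$ divides the hyperedges into two families, whose unions intersect in $Z_j$. Each $C_i$ is connected in $\HH$, so if it meets both $X$ and $Y_j$, then it meets $Z_j$. This shows that
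\[
I(Z_j)=I(X)\cap I(Y_j).
\]
If $I(Z_j)=[k]\setminus\{i\}$, then $I(X)$ or $I(Y_j)$ equals $[k]\setminus\{i\}$. Hence (O1) holds in $\HH$. If $Z_j$ is not full, then one of $X$ and $Y_j$ is not full, and it contains $Z_j$. Hence (O3) holds in $\HH$.
\end{proof}

\begin{lemma}\label{lem:time}
Every run of the simplification procedure takes time polynomial in the size of the schema and the instance.
\end{lemma}

\begin{proof}
When $X$ is pushed, the hypergraph $\HH\setminus\{X\}$ is conformal and has no member containing $X$. So there are $u,v\in X$, possibly equal, that lie together in no other hyperedge. After the step they lie together in no hyperedge, and this remains so. Hence there are at most $|V|^2$ applications of Push. Each creates at most $|V|$ hyperedges: the sets $Z_j$ are incomparable, so if $p\geq2$, then each contributes a new attribute in a running intersection order. Merge decreases the number of hyperedges. Thus the first phase has polynomially many steps.

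In the second phase, let $m_1,m_2,\ldots$ be the numbers of hyperedges of the current schemas. Both Absorb and Split decrease $\sum_i(m_i-1)^2$, so this phase also has polynomially many steps.

Every tuple in a computed bag is a projection of an input tuple, and each step at most doubles the largest cardinality. Hence all bags have polynomial size. Finally, the conditions of the rules, including acyclicity, can be tested in polynomial time~\cite{BFMY}.
\end{proof}

The last lemma shows that an obstruction can simulate exact consistency over $H_k$.

\begin{lemma}\label{lem:encode}
Fix a typed schema $\HH$ with an obstruction $C_1,\ldots,C_k$. Given a pairwise consistent collection $Q_1,\ldots,Q_k$, where $Q_i$ is a bag over $[k]\setminus\{i\}$, one can compute in polynomial time an instance over $\HH$ that has a witness if and only if $Q_1,\ldots,Q_k$ are marginals of one bag. The instance has a rational witness if and only if they are marginals of one rational bag.
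\end{lemma}

\begin{proof}
Let $N$ be the common cardinality of the bags $Q_i$, and let $D$ be a non-empty finite set consisting of the values in their supports (or of one arbitrary value, if $N=0$). For $d\in D^k$, let $e(d)$ be the $V$-tuple that gives the attribute $v$ the value
\[
e(d)(v)=(d_i: v\in C_i),
\]
coded as an element of the domain. For each hyperedge $X$, the tuples $e(d)[X]$ and $d[I(X)]$ determine each other. Define the instance as follows.
\begin{itemize}\itemsep=0pt
\item If $X$ is not full, choose $i\notin I(X)$, and let $R_X$ be the bag corresponding to $Q_i[I(X)]$.
\item If $X$ is full and lower, let $R_X$ be empty.
\item If $X$ is full and upper, let $R_X$ give multiplicity $N$ to every tuple of the form $e(d)[X]$, and $0$ to all others.
\end{itemize}
By (O2), these are all the cases. Since $k$ is fixed, the construction takes polynomial time. If $Q$ has marginals $Q_1,\ldots,Q_k$, then its image under $e$ is a witness.

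Conversely, let $T$ be a witness, integral or rational. Some hyperedge is exact and not full, so $T$ has cardinality $N$. Comparable bags of the same cardinality are equal, so $T[X]=R_X$ for every hyperedge $X$ that is not full.

Let $t\in\supp(T)$. Whenever $X$ is upper or not full, $t[X]$ has the form $e(d)[X]$ for some $d$. Every attribute of $C_i$ lies in such a hyperedge: this follows from (O3) if $|C_i|\geq2$, and from (O1) if $|C_i|=1$. Hence $t(v)$ has an entry with index $i$ for each $v\in C_i$. By (O3), this entry is the same for all $v\in C_i$. Call it $d_i(t)$, and let $Q$ be the image of $T$ under the map $t\mapsto d(t)$.

For each $i$, take $X$ with $I(X)=[k]\setminus\{i\}$. Then $t[X]=e(d(t))[X]$ for all $t\in\supp(T)$. Therefore $T[X]=R_X$ implies $Q[I(X)]=Q_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Statements (a) and (b) are equivalent by Lemma~\ref{lem:obstruction}. Runs terminate by Lemma~\ref{lem:time}, so (c) implies (d). Lemmas~\ref{lem:flow} and~\ref{lem:sound} show that (d) implies (e). Two implications remain.

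\paragraph{Step 1: (b) implies (c).}
By Lemmas~\ref{lem:obstruction} and~\ref{lem:preserve}, all schemas that occur in a run are stably acyclic.

We first show that the schema $\HH'$ at the end of the first phase is covered. If not, take a maximal lower hyperedge $X$ that lies in no exact or upper hyperedge. Since Merge does not apply, $X$ lies in no other hyperedge at all. Both $\HH'$ and $\HH'\setminus\{X\}$ contain the exact hyperedges, so both are acyclic. Then Push applies, a contradiction.

The second phase keeps the schemas covered. Under Absorb, a hyperedge contained in $X$ is also contained in $S$. Under Split, a hyperedge that contains one meeting $K$ also meets $K$.

It remains to show that each final schema $\HH''$ is linear. Otherwise, by Theorem~\ref{thm:tucker}, it has an asteroidal triple $X_1,X_2,X_3$. Let $F$ consist of these three hyperedges and the exact ones, and take a separating tree for $F$. Here $U$ and $V$ refer to $\HH''$. As $\HH''$ is covered, every set connected in $\HH''$ is connected in $F\cup U$.

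Let $S$ be exact. Since Absorb does not apply, all other hyperedges meet $V\setminus S$. Since Split does not apply, $V\setminus S$ is connected. Therefore $F\setminus\{S\}$ is a subtree, which means that $S$ is a leaf.

The three tree paths between $X_1,X_2,X_3$ have a common node, and its degree is at least two. This node is not exact, so it is one of the three, say $X_2$. But then every connected set that meets $X_1$ and $X_3$ also meets $X_2$, contrary to the choice of the triple.

\paragraph{Step 2: (e) implies (b).}
By Lemma~\ref{lem:encode}, it suffices to find, for each $k\geq3$, bags over $H_k$ that are marginals of a rational bag but not of a bag. We use the classical description of orientability by flags.

Triangulate a closed non-orientable manifold of dimension $k-1$, such as the product of the projective plane with $k-3$ circles. A \emph{flag} is a chain $\sigma_1\subset\cdots\subset\sigma_k$ of simplices in which $\sigma_i$ has $i$ vertices. Let $Q_i$ give multiplicity $1$ to each tuple obtained from a flag by omitting $\sigma_i$. Each such tuple extends to exactly two flags. Hence giving every flag the weight $1/2$ defines a rational bag with marginals $Q_1,\ldots,Q_k$.

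Suppose that an integral bag $Q$ has these marginals. Since $k\geq3$, every two coordinates occur together in some $Q_i$, so every tuple in $\supp(Q)$ is a flag. Thus $Q$ selects exactly one of the two extensions of each tuple of each $Q_i$.

The flags with a given $\sigma_k$ correspond to the orderings of its vertices. For $i<k$, the two extensions of a tuple of $Q_i$ differ by an adjacent transposition. Hence $Q$ selects one parity class of orderings of $\sigma_k$, that is, an orientation of $\sigma_k$. The condition for $i=k$ says that two top-dimensional simplices with a common facet induce opposite orientations on it. So the manifold is orientable, a contradiction.
\end{proof}

\section{Complexity of Consistency and of Repairs}

We now derive the algorithmic consequences of Theorem~\ref{thm:structure}. Recall that a typed schema always has an exact hyperedge, possibly the empty one.

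\subsection{The Decision Problem}

\begin{theorem}\label{thm:dichotomy}
The following statements hold.
\begin{enumerate}\itemsep=0pt
\item Whether a given typed schema is stably acyclic can be decided in polynomial time.
\item Given a stably acyclic typed schema and an instance over it, consistency can be decided in polynomial time.
\item For every fixed typed schema that is not stably acyclic, consistency is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, run the simplification procedure and test whether it succeeds. This is correct by Theorem~\ref{thm:structure} and takes polynomial time by Lemma~\ref{lem:time}. For the second, run the procedure on the instance and apply Lemma~\ref{lem:flow} to the final instances. This is correct by Lemma~\ref{lem:sound}.

For the third statement, we first show membership in NP. In a witness, all values that do not occur in the instance can be replaced by one new value. Hence, if the instance has $a$ values and is consistent, it has a witness with at most $(a+1)^{|V|}$ tuples in its support. The multiplicities are bounded by the prescribed cardinality.

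For hardness, take an obstruction and reduce from global consistency over $H_k$, which is NP-complete by Theorem~\ref{thm:AK}. Pairwise consistent collections are transformed by Lemma~\ref{lem:encode}. All other collections are mapped to a fixed inconsistent instance, such as the one obtained in Step~2 above.
\end{proof}

\subsection{Constructing a Witness}

The proof of Lemma~\ref{lem:sound} is constructive. When the schema is part of the input, however, we must show that the supports stay small as the applications of Push are undone.

\begin{theorem}\label{thm:witness}
Given a stably acyclic typed schema and a consistent instance over it, a witness can be constructed in polynomial time.
\end{theorem}

\begin{proof}
Consider a pairwise consistent collection over an acyclic hypergraph. A \emph{face} is a subset of a hyperedge. For a face $Y$, let $s(Y)$ be the size of the support of the marginal on $Y$. Take a running intersection order $X_1,\ldots,X_m$, put $W_j=X_j\cap(X_1\cup\cdots\cup X_{j-1})$, and define
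\[
\Phi=s(X_1)+\sum_{j=2}^m\bigl(s(X_j)-s(W_j)\bigr).
\]
This quantity has three properties.

(i) A bag with the given marginals and with support of size at most $\Phi$ can be built in polynomial time. To do so, attach the bags in order. Over a given $W_j$-tuple, suppose that the current bag has $a\geq1$ tuples and the next bag has $b\geq1$ tuples. Their total multiplicities are equal. Repeatedly pair two tuples, one from each side, until one of the two is exhausted. This produces at most $a+b-1$ tuples. So step $j$ enlarges the support by at most $s(X_j)-s(W_j)$.

(ii) Passing to a pairwise consistent collection of smaller bags does not increase $\Phi$. Indeed, $s(X_j)-s(W_j)$ is the sum, over all $W_j$-tuples, of $\max(0,b-1)$, where $b$ is the number of extensions in the support.

(iii) Define $g$ on faces by M\"obius inversion, so that $s(Y)=\sum_{Y'\subseteq Y}g(Y')$. Then $\Phi$ is the sum of $g$ over all faces, because the faces that first appear with $X_j$, for $j\geq2$, are the subsets of $X_j$ not contained in $W_j$. In particular, $\Phi$ does not depend on the order.

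Now run the simplification procedure and solve the final instances by Lemma~\ref{lem:flow}. Give each absorbed hyperedge $X$ the bag $R_S[X]$. By the proof of Lemma~\ref{lem:sound}, these bags together form a solution for the instance at the end of the first phase. Its value of $\Phi$ is polynomially bounded.

We undo the first phase one step at a time; all the schemas involved are acyclic. Undoing Merge copies a bag and does not change $\Phi$. To undo Push, use~\eqref{eq:lift}, with $B$ constructed by (i). Let $\Phi_Z$ be the value of $\Phi$ for the collection $T_{Z_1},\ldots,T_{Z_p}$. By (i) and (ii), we have $|\supp(B)|\leq\Phi_Z$. The new faces are the subsets of $X$ that lie in no $Z_j$. By (iii), the step increases $\Phi$ by
\[
|\supp(T_X)|-\Phi_Z\leq|\supp(R_X)|.
\]
By Lemma~\ref{lem:time}, $\Phi$ therefore remains polynomially bounded. By (i), it bounds the support of every bag in the current solution. All multiplicities are at most the prescribed cardinality. A final application of (i) gives the witness.
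\end{proof}

\subsection{Optimal Repairs}

Let $(R_X)$ be a collection of bags over an unlabelled hypergraph $H$. An \emph{insertion repair} is a globally consistent collection $(T_X)$ with $T_X\geq R_X$ for all $X$. A \emph{deletion repair} is one with $T_X\leq R_X$ for all $X$. A repair is \emph{optimal} if it inserts, respectively deletes, as few tuples as possible, counted with multiplicity.

\begin{corollary}\label{cor:repair}
Optimal insertion repairs over $\beta$-acyclic hypergraphs, and optimal deletion repairs over linear hypergraphs, can be computed in polynomial time, even if the hypergraph is part of the input. Each of the two problems is NP-hard over every other fixed hypergraph.
\end{corollary}

\begin{proof}
All bags in a repair have the same cardinality $N$. An insertion repair is optimal when $N$ is least, and a deletion repair is optimal when $N$ is greatest. The possible values of $N$ are those that give a consistent instance over $H^{\geq}$ or $H^{\leq}$, respectively. They are closed upwards in the first case and downwards in the second. In both cases, the optimum is at most the sum of the cardinalities of the given bags.

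The algorithms now follow by binary search from Example~\ref{ex:pure} and Theorems~\ref{thm:dichotomy} and~\ref{thm:witness}. Hardness follows from Theorem~\ref{thm:dichotomy}, since comparing $N$ with the optimum decides consistency.
\end{proof}

For insertions, the optimum has a description in terms of pairs of tuples. A \emph{fact} over $H$ is a pair $(X,r)$, where $X$ is a hyperedge and $r$ is an $X$-tuple. Two facts \emph{conflict} if their tuples differ on a common attribute. A \emph{conflict graph} over $H$ has a finite set of facts as its vertices and the conflicting pairs as its edges. Such graphs are known as exclusivity graphs in the study of contextuality~\cite{CSW}. Given a collection $(R_X)$, let the fact $(X,r)$ have weight $R_X(r)$, and let $\omega$ be the largest weight of a set of pairwise conflicting facts.

\begin{theorem}\label{thm:beta}
For a hypergraph $H$, the following are equivalent:
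\begin{enumerate}\itemsep=0pt
\item[(a)] $H$ is $\beta$-acyclic.
\item[(b)] For every collection $(R_X)$ over $H$, the least cardinality of a bag $T$ with $T[X]\geq R_X$ for all $X$ equals $\omega$.
\item[(c)] Every conflict graph over $H$ is perfect.
\end{enumerate}
\end{theorem}

\begin{proof}
No $V$-tuple extends two conflicting facts. Hence every rational bag $T$ with $T[X]\geq R_X$ for all $X$ has cardinality at least $\omega$.

Assume (a), and run the first phase of the procedure on $H^{\geq}$ with prescribed cardinality $N$. By Step~1 of the proof of Theorem~\ref{thm:structure}, the resulting schema is covered. It therefore consists of the exact empty hyperedge and one lower empty hyperedge. The latter carries a number $\nu$ that does not depend on $N$. By Lemma~\ref{lem:sound}, $\nu$ is the least cardinality in (b).

We claim that the following holds throughout the phase. For every lower hyperedge $Y$ and every $Y$-tuple $y$, the current value $R_Y(y)$ is the weight of a set of pairwise conflicting original facts $(X,r)$, all with $X\supseteq Y$ and $r[Y]=y$. This is true at the start. Under Merge, keep the heavier of the two sets. Under Push, take the union of the sets for the tuples $y$ with a given projection. Facts from two different sets conflict, because they extend different $Y$-tuples. This proves the claim. It gives $\nu\leq\omega$, and (b) follows.

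Assume (b). If an instance over $H^{\geq}$ has a rational witness, then its prescribed cardinality is at least $\omega$. Adding arbitrary tuples to the bag provided by (b) gives a witness. Thus $H^{\geq}$ has the integrality property, and (a) follows from Theorem~\ref{thm:structure} and Example~\ref{ex:pure}.

Finally, a set of facts extends to a single $V$-tuple if and only if no two of its members conflict. The least cardinality in (b) is therefore the weighted chromatic number of the conflict graph on the facts of positive weight, while $\omega$ is its weighted clique number. By Lov\'asz's replication lemma~\cite{Lov}, a graph is perfect if and only if these two numbers agree for all non-negative integer weights. Hence (b) and (c) are equivalent.
\end{proof}

\section{Concluding Remarks}

When the cardinality of the global bag is given, stable acyclicity determines both the integrality and the complexity of bag consistency under exact, lower, and upper constraints. The definition also orders the three labels. Changing a label from upper to lower, or from lower to exact, preserves stable acyclicity. In this sense, missing tuples are never harder to handle than spurious ones.

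Two problems remain open. The first is to classify schemas with lower and upper bounds when no bag is exact and no cardinality is given. The boundary is different there. If $ABC$ is upper and $A$, $B$, $C$ are lower, then it suffices to test the bag $R_{ABC}$ itself, whereas the problem with a prescribed cardinality is NP-complete by Theorem~\ref{thm:dichotomy}.

The second concerns repairs that may both insert and delete tuples, at unit cost. Lemma~\ref{lem:encode} does not apply to them directly, because it uses large upper bounds whose unused capacity is free. It would be interesting to know whether linearity is the boundary of tractability for these repairs as well.

\end{document}
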